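# Universal exponent sequences for multiplicative update algorithms: a sharp root-exponential rate for non-negative matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative updates converge sub-linearly when a variable and its partial derivative both vanish at the solution. In non-negative matrix factorization (NMF), this happens at every exact factorization with a zero entry. We ask how much can be gained by raising the successive multiplicative corrections to a sequence of exponents fixed in advance, independently of the data. We prove that a single sequence achieves the local rate $O(\varepsilon_t)$ at all minima satisfying the second order sufficient condition if and only if $\ln(1/\varepsilon_t)=o(\sqrt t)$. The construction applies to every smooth objective, gradient splitting and number of blocks, and covers supervised and unsupervised NMF. For the Lee–Seung algorithm, only the updates whose index is a perfect square need to be changed. The converse follows from Lyapunov stability alone, on supervised problems with at most three variables.

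**Index Terms:** Multiplicative update algorithms, non-negative matrix factorization, step size sequences, degenerate minima, Lyapunov stability, lower bounds.

## I. Introduction

Non-negative matrix factorization approximates a data matrix $V$ by a product $WH$ of non-negative factors. In supervised NMF the dictionary $W$ is given, while in unsupervised NMF both factors are unknown. The standard algorithm [11], [6] multiplies each entry by the ratio of the negative and positive parts of the corresponding partial derivative.

Badeau, Bertin and Vincent [3] studied this algorithm with the ratio raised to a constant exponent $\eta$. Two of their findings motivate this paper. First, for the $\beta$-divergences with $\beta\in[1,2]$, the stability bound on $\eta$ equals 2 for all data, so an exponent can be chosen without knowing the problem. Second, no constant exponent gives exponential stability at a *degenerate* minimum, where a variable and its partial derivative both vanish. In their example, the error after $t$ iterations decays like $1/t$. Such minima are important for unsupervised NMF, since all infinitesimally rigid exact factorizations of rank at least two are degenerate [10].

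We therefore ask: *what is the best speed that a data-independent sequence of exponents can guarantee?* Earlier work gives the following information.

- With constant steps, the $1/t$ behavior at the boundary is also known for entropic mirror descent [2]. An $O(1/t)$ bound on the objective is known for the Kullback–Leibler update [14].
- Multiplicative and entropic methods have been accelerated by adaptive over-relaxation [13], extrapolation [7] and Polyak steps [12]. These methods use feedback from the iterates or change the recursion.
- Prescribed step sizes accelerate gradient descent on smooth convex functions [1]. The optimal worst-case rate over that class is polynomial [8].
- The closest work is that of Davis, Drusvyatskiy and Jiang [5] (see also [4]). For unconstrained minima with fourth order growth, they interlace many short gradient steps with one long, adaptive Polyak step, and reach accuracy $\varepsilon$ in $O(\ln^2(1/\varepsilon))$ steps. Our construction borrows this interlacing, which also appears for multiscale problems in [9].

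We show that multiplicative updates come arbitrarily close to this complexity with no feedback and no knowledge of the problem. We also show that they cannot reach it. The lower bound is the main new argument. Roughly speaking, stability at degenerate minima forces the sequence to use on the order of $L$ exponentially large exponents before their sum reaches $e^L$. Stability at interior minima makes each of them cost, on average, more than any fixed multiple of $L$ iterations. To our knowledge, both directions are new.

Section II sets up the problem, and Section III characterizes the achievable rates. Section IV treats NMF, Section V gives examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Theoretical background

### A. Multiplicative updates with a variable exponent

We minimize a function $J$ under the constraint $x\in\mathbb R^n_+$. The symbol $\otimes$ denotes the entrywise product. Ratios, powers and exponentials of vectors are also entrywise.

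**Assumption 1.** On an open set $\mathcal D\subset\mathbb R^n$, we have $\nabla J=p-m$, where $p$ and $m$ are positive and twice continuously differentiable. We write $g=\ln(p/m)$. A linear subspace $\mathcal G\subset\mathbb R^n$, possibly $\{0\}$, is given such that $\mathcal D$, $J$ and $g$ are invariant under the *scalings* $x\mapsto e^\gamma\otimes x$, $\gamma\in\mathcal G$.

The variables are partitioned into $b\ge1$ blocks, which are visited cyclically. Given real exponents $\eta_1,\eta_2,\dots$, step $t$ updates the current block $B$ by

$$x_i^{(t)}=x_i^{(t-1)}\left(\frac{m_i(x^{(t-1)})}{p_i(x^{(t-1)})}\right)^{\eta_t}=x_i^{(t-1)}e^{-\eta_tg_i(x^{(t-1)})},\qquad i\in B,\tag{1}$$

and leaves the other variables unchanged.

In NMF, we take $V$ entrywise positive, and $J$ is the $\beta$-divergence between $V$ and $WH$. For the entries of $H$,

$$p=W^T(WH)^{\beta-1},\qquad m=W^T\big(V\otimes(WH)^{\beta-2}\big),\tag{2}$$

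with entrywise powers, and symmetrically for those of $W$. The set $\mathcal D$ is where $WH$, $p$ and $m$ are positive. Supervised NMF has $b=1$ and $\mathcal G=\{0\}$. Unsupervised NMF has $b=2$, and its scalings are $(W,H)\mapsto(WD,D^{-1}H)$ with $D$ positive diagonal.

### B. Regular and degenerate minima

Let $x^\star\in\mathcal D\cap\mathbb R^n_+$ satisfy the first order optimality conditions $\nabla J(x^\star)\ge0$ and $x^\star\otimes\nabla J(x^\star)=0$. This point is fixed by every step (1).

**Notation 1.** We write $Q=\nabla^2J(x^\star)$ and

$$I=\{i:x_i^\star>0\},\qquad Z=\{i:x^\star_i=0=\nabla_iJ(x^\star)\},\qquad A=\{i:\nabla_iJ(x^\star)>0\}.$$

As in [3], let

$$P=\operatorname{diag}\Big(\frac{x^\star}{p(x^\star)}\Big)^{1/2}Q\,\operatorname{diag}\Big(\frac{x^\star}{p(x^\star)}\Big)^{1/2},\qquad \eta^\star=\frac{2}{\max_B\|P_{BB}\|_2}\in\,]0,\infty].$$

**Definition 1 (Regular minimum).** The point $x^\star$ is a *regular minimum* if no non-zero $\gamma\in\mathcal G$ vanishes on $I$, and if

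$$d^TQd>0\quad\text{whenever } d_A=0,\ d_Z\ge0,\ d\notin\mathcal G\otimes x^\star.\tag{3}$$

It is *degenerate* if $Z\ne\emptyset$.

Condition (3) is the usual second order sufficient condition, taken modulo scalings. It is weaker than the positive definiteness condition (15) of [3], and it allows degeneracy.

**Lemma 1.** *If a positive trajectory of (1) converges to a degenerate minimum $x^\star$, then $\sum_t|\eta_t|\,\|x^{(t-1)}-x^\star\|=\infty$.*

*Proof:* For $i\in Z$ we have $\ln x_i^{(t)}\to-\infty$, whereas $g_i(x)=O(\|x-x^\star\|)$. ∎

With bounded exponents, the errors are therefore not even summable. A substantial improvement on $1/t$ requires exponents far outside the stability interval $]0,\eta^\star[$.

## III. Convergence speed of prescribed exponent sequences

### A. Definitions and main result

Recall that $x^\star$ is *Lyapunov stable* if all trajectories starting close enough to it in $\mathbb R^n_+$ stay in any prescribed neighborhood of it.

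**Definition 2 (Achieved rate).** Let $\varepsilon_t>0$ tend to zero. The sequence $(\eta_t)$ *achieves the rate* $(\varepsilon_t)$ at $x^\star$ if there are a constant $C$ and a neighborhood of $x^\star$ in $\mathbb R^n_+$ with the following property. Every trajectory starting in this neighborhood stays in $\mathcal D$, converges to a point $x^{(\infty)}=e^\gamma\otimes x^\star$ with $\gamma\in\mathcal G$, and satisfies

$$\|x^{(t)}-x^{(\infty)}\|\le C\varepsilon_t\qquad\text{for all }t\ge1.$$

This implies Lyapunov stability. Indeed, after time $t_1$ the trajectories stay within $2C\sup_{t\ge t_1}\varepsilon_t$ of $x^{(t_1)}$, and the first $t_1$ steps are continuous and fix $x^\star$.

**Theorem 2.** *Fix $\beta\in\mathbb R$, and let $\varepsilon_t>0$ tend to zero. The following are equivalent.*

1. *$\ln(1/\varepsilon_t)=o(\sqrt t)$.*
2. *A single sequence of positive exponents achieves the rate $(\varepsilon_t)$ at every regular minimum of every problem satisfying Assumption 1, in every dimension and for every partition into blocks.*
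3. *A single sequence of real exponents achieves the rate $(\varepsilon_t)$ at every exact solution of supervised NMF with the $\beta$-divergence, one data column, and a positive invertible dictionary of order at most three.*

At the solutions in assertion 3, the Hessian $W^T\operatorname{diag}(V^{\beta-2})W$ is positive definite. Hence 2 implies 3. The next two subsections prove the other implications.

### B. Construction of fast sequences

Choose a non-increasing sequence $h_k\in\,]0,1]$, numbers $\sigma_k\in\,]0,1]$ and integers $N_k$ such that

$$h_k\to0,\qquad \frac{h_{k+1}}{h_k}\to1,\qquad\frac1{h_k}=O(\sqrt k),\qquad\sigma_kN_k\ge k,\qquad N_k=O(k^2).\tag{4}$$

Put $\tau_k=\exp(h_1+\dots+h_{k-1})$. The exponent sequence consists of stages $k=1,2,\dots$. Stage $k$ has one *long* step with exponent $h_k\tau_k$, followed by $N_k$ *short* steps with exponent $\sigma_k$.

**Proposition 3.** *Let $x^\star$ be a regular minimum. Suppose that (4) holds, that $\limsup\sigma_k<\eta^\star$, and that $b$ divides $N_k$ for all large $k$. Then the sequence achieves the rate $\tau_{k(t)}^{-1/2}$ at $x^\star$, where $k(t)$ is the stage containing step $t$.*

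The proof is in Appendix A.

*Proof that 1 implies 2 in Theorem 2:* Let $\omega_k=\sup_{t\ge k}|\ln\varepsilon_t|/\sqrt t$, which tends to zero. Choose positive integers $q_k\to\infty$, with increments 0 or 1, growing so slowly that $q_k!\le k$ and $\omega_kq_k\sqrt{q_k!}\to0$. Set

$$h_k=\sigma_k=1/q_k,\qquad N_k=k\,q_k!.$$

The hypotheses of Proposition 3 then hold for every $b$ and every $\eta^\star$. A step $t$ of stage $k$ satisfies $k\le t\le2k^2q_k!$, so

$$\ln(1/\varepsilon_t)\le\omega_kk\sqrt{2q_k!}=o(k/q_k).$$

Since $\ln\tau_k\ge(k-1)/q_k$, we have $\tau_{k(t)}^{-1/2}\le\varepsilon_t$ for large $t$. ∎

### C. The limit imposed by Lyapunov stability

We use the following supervised test problems. In each of them, the data column has all entries equal to 1.

$$(\mathrm T_\mu):\quad W=\frac12\begin{bmatrix}1+\sqrt\mu&1-\sqrt\mu\\1-\sqrt\mu&1+\sqrt\mu\end{bmatrix},\qquad x^\star=(1,1),\qquad 0<\mu<1;$$

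$$(\mathrm T_\circ):\quad W=\begin{bmatrix}1&2&1\\1&1&2\\1&1&1\end{bmatrix},\qquad x^\star=(1,0,0).$$

Write $S_t=1+|\eta_1|+\dots+|\eta_t|$. The first family shows that large exponents must be rare.

**Lemma 4.** *If the solution of $(\mathrm T_\mu)$ is Lyapunov stable for every $\mu\in\,]0,1[$, then*

$$\lim_{R\to\infty}\ \limsup_{t\to\infty}\ \frac1t\sum_{k\le t,\ |\eta_k|>R}\ln|\eta_k|=0.$$

The degenerate problem shows that $S_t$ cannot become large through only a few exponents.

**Lemma 5.** *If the solution of $(\mathrm T_\circ)$ is Lyapunov stable, there are $c,L_0>0$ with the following property. Whenever $L=\ln S_t\ge L_0$, at least $cL$ indices $k\le t$ satisfy $|\eta_k|\ge e^{L/6}/t$.*

These lemmas are proved in Appendices B and C.

**Proposition 6.** *If a sequence of real exponents makes the solutions of all the test problems Lyapunov stable, then $\ln S_t=o(\sqrt t)$.*

*Proof:* Suppose that $L=\ln S_t\ge a\sqrt t$ for some $a>0$ and infinitely many $t$. Fix $R>1$. For large such $t$, we have $e^{L/6}/t\ge e^{L/7}>R$. By Lemma 5, the sum in Lemma 4 is at least $cL^2/7\ge ca^2t/7$. The constant $ca^2/7$ does not depend on $R$, which contradicts Lemma 4. ∎

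*Proof that 3 implies 1 in Theorem 2:* The solutions of the test problems are Lyapunov stable, so Proposition 6 applies. For a small fixed $c>0$, start $(\mathrm T_\circ)$ at $(1,c/S_t,0)$. By property (F) in Appendix C, the ratio of the second variable to the first is still at least $c/(eS_t)$ at time $t$. Therefore $1/S_t=O(\varepsilon_t)$, and $\ln(1/\varepsilon_t)\le\ln S_t+O(1)$. ∎

The obstruction also applies to each individual trajectory, in any problem.

**Corollary 7.** *Under the hypothesis of Proposition 6, no positive trajectory of (1) converges to a degenerate minimum with error $O(e^{-c\sqrt t})$, for any $c>0$.*

*Proof:* Since $|\eta_t|\le e^{o(\sqrt t)}$, the series in Lemma 1 would converge. ∎

## IV. Application to NMF

For $\beta\in[1,2]$ we have $\eta^\star=2$ [3, Lemmas 13–15]. Indeed, for each block $B$ the matrix $Q_{BB}$ has non-negative entries, and homogeneity gives $Q_{BB}x_B^\star=(\beta-1)p_B+(2-\beta)m_B$. On $I\cap B$, the matrix $\operatorname{diag}(x^\star/p)Q$ therefore has the positive eigenvector $x^\star$ with eigenvalue 1. It follows that $\|P_{BB}\|_2=1$.

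We may thus take $\sigma_k=1$ and $N_k=2k$, both for $b=1$ and for $b=2$. The sequence becomes

$$\eta_t=\begin{cases}h_k\exp(h_1+\dots+h_{k-1})&\text{if }t=k^2,\\[2pt]1&\text{if $t$ is not a perfect square.}\end{cases}\tag{5}$$

**Corollary 8.** *Let $\beta\in[1,2]$. With $h_k=1/\ln(k+2)$, sequence (5) achieves the rate*

$$\exp\left(-\frac{\sqrt t}{2\ln(t+1)}\right)$$

*at every regular minimum of supervised or unsupervised NMF. Every rate allowed by Theorem 2 is achieved by (5) when $h_k$ tends to zero slowly enough.*

*Proof:* Apply Proposition 3, with $k(t)=\lfloor\sqrt t\rfloor$ and $\ln\tau_k\ge(k-1)h_k$. For the last assertion, take $h_k=1/q_k$ as in Section III-B. ∎

We now give natural conditions for regularity.

### A. Application to supervised NMF

**Proposition 9.** *Let $\beta\in[1,2]$. If the supervised problem has a unique minimizer $H$, and $WH$ is positive, then $H$ is regular.*

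*Proof:* By uniqueness, $W$ has no zero column, so $H\in\mathcal D$. With $\hat V=WH$, the Hessian form in a direction $\dot H$ is

$$\sum_{f,j}\hat v_{fj}^{\beta-3}\big((\beta-1)\hat v_{fj}+(2-\beta)v_{fj}\big)(W\dot H)_{fj}^2 .$$

Its weights are positive, so a direction violating (3) satisfies $W\dot H=0$. For small $s>0$, the matrix $H+s\dot H$ would then be another minimizer. ∎

### B. Application to unsupervised NMF

Consider an exact factorization $V=WH$ whose inner dimension $K$ is the rank of $V$. It is *infinitesimally rigid* [10, Definition 3.1] if the following holds. Every solution of $\dot WH+W\dot H=0$ that is non-negative on the zero entries of $(W,H)$ has the form $(WD,-DH)$ with $D$ diagonal.

**Proposition 10.** *For every $\beta\in\mathbb R$, an infinitesimally rigid factorization of a positive matrix is a regular minimum. It is degenerate if $K\ge2$.*

*Proof:* No column of $W$ and no row of $H$ vanishes. Hence $(W,H)\in\mathcal D$, and no non-zero $\gamma\in\mathcal G$ vanishes on $I$. The gradient is zero, and the Hessian form is $\sum_{f,j}v_{fj}^{\beta-2}(\dot WH+W\dot H)_{fj}^2$. Thus (3) is exactly infinitesimal rigidity.

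If the factors had no zero entry, $(WX,-XH)$ would be admissible for every matrix $X$. This contradicts rigidity when $K\ge2$. ∎

At all these factorizations with $K\ge2$, the errors of a positive convergent Lee–Seung trajectory are not summable, by Lemma 1. With the sequences constructed above, both factors converge locally at any prescribed rate $e^{-o(\sqrt t)}$, without normalization.

## V. Examples

### A. Supervised NMF

The example with $1/t$ convergence in [3, Section V-A1] has $\beta=1$ and $V=WH$, where

$$W=\begin{bmatrix}1&1\\2&1\\3&1\end{bmatrix},\qquad H=\begin{bmatrix}1&1&1\\0&1&2\end{bmatrix}.$$

The minimizer is unique because $W$ has full column rank, so Corollary 8 applies. Locally, accuracy $\varepsilon$ is reached in $O\big(\ln^2(1/\varepsilon)\,(\ln\ln(1/\varepsilon))^2\big)$ iterations, instead of order $1/\varepsilon$.

### B. Unsupervised NMF

Let $K\ge4$. Let $W$ be the $K\times K$ matrix with zeros on the diagonal and ones elsewhere. Let the columns of $H$ be all the sums of two distinct canonical basis vectors. Then $V=WH$ has rank $K$, and its entries are 1 or 2.

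Since $W$ is invertible, the solutions of $\dot WH+W\dot H=0$ are the pairs $(WX,-XH)$. The sign conditions read

$$\sum_{j\ne i}X_{ji}\ge0\ \text{ for all }i,\qquad X_{ki}+X_{kj}\le0\ \text{ for distinct }i,j,k.$$

Summing each family shows that all these inequalities are equalities. Each row of $X$ then has at least three off-diagonal entries with zero pairwise sums, so $X$ is diagonal. The factorization is therefore a regular, degenerate minimum.

## VI. Conclusions

A data-independent exponent sequence can guarantee exactly the local rates $e^{-o(\sqrt t)}$ at all regular minima. The threshold results from a conflict between two stability requirements. Degenerate minima require many large exponents in order to gain speed safely, and interior minima require large exponents to be rare.

The results are local and assume exact arithmetic. The neighborhood and the constant in Definition 2 depend on the problem and may be very unfavorable, and we report no numerical experiments. The converse does not restrict exponents computed from the iterates, or sequences tuned to a single problem. We also leave open whether faster sequences exist when stability is required for unsupervised problems only.

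## Appendix

### A. Proof of Proposition 3

Constants below are independent of the stage and of the initial point. Terms attached to an empty index set are omitted.

*1) Coordinates.* Rescaling a variable multiplies $p_i$ and $m_i$ by the same constant, and changes neither the algorithm nor $P$. We may therefore assume that $x_i^\star=1$ on $I$ and $p_i(x^\star)=1$ on $Z$.

For $i\in I\cup Z$, we have $g_i(x^\star)=0$ and $\nabla_jg_i(x^\star)=Q_{ij}/p_i(x^\star)$. Differentiating the invariance of $g$ gives $Q_{II}\gamma_I=0$ and $Q_{ZI}\gamma_I=0$ for all $\gamma\in\mathcal G$.

Let $U\subset\mathbb R^I$ be the orthogonal complement of $\{\gamma_I:\gamma\in\mathcal G\}$, and let $\Pi$ be the orthogonal projector onto $U$. By (3), $\|w\|_Q=(w^TQ_{II}w)^{1/2}$ is a norm on $U$. The range of $Q_{IZ}$ lies in $U$, so there is a linear map $E:\mathbb R^Z\to U$ with $Q_{II}E=Q_{IZ}$. Put $M=Q_{ZZ}-Q_{ZI}E$. Applying (3) to $d=(-Ez,z,0)$ and using compactness, we obtain $\kappa>0$ such that

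$$z^TMz\ge\kappa|z|_1^2\qquad\text{for all }z\ge0.\tag{6}$$

A point with $x_I>0$ can be written uniquely as $e^\gamma\otimes(e^u,z,a)$, with $\gamma\in\mathcal G$ and $u\in U$. Here the three components are indexed by $I$, $Z$ and $A$. We follow the normalized state $y=(u,z,a)$.

For a step with exponent $\eta$ on block $B$, put $\delta=-\eta1_Bg$, where $1_B$ sets the entries outside $B$ to zero. Let $\theta\in\mathcal G$ be determined by $\theta_I=\delta_I-\Pi\delta_I$. Then $\theta=O(|\delta_I|)$, and the step reads

$$\gamma^+=\gamma+\theta,\quad u^+=u+\Pi\delta_I,\quad z^+=z\otimes e^{\delta_Z-\theta_Z},\quad a^+=a\otimes e^{\delta_A-\theta_A}.\tag{7}$$

Set $w=u+Ez$ and $\Delta=\operatorname{diag}(1/p_I(x^\star))$. Near $y=0$, the entries of $g_A$ are bounded below by a positive constant, and

$$g_I=\Delta Q_{II}w+O(|a|+|y|^2),\qquad g_Z=Mz+O(|w|+|a|+|y|^2).\tag{8}$$

*2) Short steps.* Fix $\bar\sigma\le1$ such that $\bar\sigma<\eta^\star$ and $\sigma_k\le\bar\sigma$ for large $k$. For an exponent $\sigma\in\,]0,\bar\sigma]$ and small $y$, equations (7) and (8) give $\theta=O(\sigma|y|)$ and

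$$\begin{aligned}
z_i^+&=z_i\exp\big(O(\sigma|y|)\big),\\
a_i^+&=a_i\exp\big(-\sigma(1_Bg(x^\star))_i+O(\sigma|y|)\big),\\
w^+&=w-\sigma\Pi\Delta1_BQ_{II}w+O\big(\sigma(|a|+|y|^2)\big).
\end{aligned}\tag{9}$$

Call $b$ consecutive short steps a *sweep*. Let $w_0,\dots,w_b$ be the iterates of the linear part of the last equation during a sweep. Let $r_j$ be the vector $1_BQ_{II}w_j$ for the block updated at that step. Since $Q_{II}\Pi=Q_{II}$,

$$\|w_{j+1}\|_Q^2\le\|w_j\|_Q^2-2\sigma(1-\bar\sigma/\eta^\star)\,r_j^T\Delta r_j .$$

Moreover $|w_j-w_0|=O(\sum_l|r_l|)$. Every block is visited, so $|Q_{II}w_0|=O(\sum_l|r_l|)$. It follows that $\|w_b\|_Q\le(1-c\sigma)\|w_0\|_Q$ for some $c>0$.

By (9), a sweep also multiplies $|a|_1$ by at most $1-c\sigma$, after decreasing $c$. Define $\xi=\|w\|_Q+C_0|a|_1$, with $C_0$ large enough to absorb the term $O(\sigma|a|)$. Then $|y|$ is comparable to $\xi+|z|_1$. With a new $c>0$, every sweep starting near $y=0$ satisfies

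$$\xi^+\le(1-c\sigma)\xi+C\sigma|y|^2.\tag{10}$$

*3) One stage.* By (4), $\ln\tau_k=o(k)$, and $\tau_k$ grows faster than every power of $k$. Put $Y=(b+1)/\kappa$. Write $h=h_k$ and $\tau=\tau_k$, and let $\zeta=\tau z$ at the start of stage $k$. Suppose that $k$ is large and that, at this time,

$$|\zeta|_1\le2Y,\qquad\xi\le\frac1{h\tau^2}.\tag{11}$$

By (8), the long step has

$$\delta_I=O(1/\tau),\qquad\theta=O(1/\tau),\qquad\delta_Z=-h1_BM\zeta+O(1/\tau),\qquad\delta_A\le0 .$$

After this step, $|z|_1\le3Y/\tau$ and $\xi\le C_1/\tau$ for a constant $C_1>0$.

We claim that $|z|_1\le4Y/\tau$ and $\xi\le C_1/\tau$ hold at the start of every sweep of the stage. As long as they hold, $|y|=O(1/\tau)$ throughout the sweep. For large $k$, inequality (10) then preserves the bound on $\xi$. By (9), the short steps together multiply each $z_i$ by $\exp(O(N_k/\tau))=\exp(o(h))$, which preserves the bound on $z$. The claim follows by induction.

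Iterating (10), we obtain at the end of the stage

$$\xi\le\frac{C_1}\tau e^{-c\sigma_kN_k/b}+O(\tau^{-2})=O(\tau^{-2}),$$

because $\sigma_kN_k\ge k$ and $\ln\tau=o(k)$. Since $h_{k+1}\to0$ and $\tau_{k+1}/\tau_k\to1$, the second condition of (11) holds at stage $k+1$. The value of $\zeta$ at that stage is

$$\zeta_i^+=\zeta_i\exp\big(h-h(1_BM\zeta)_i+o(h)\big),\tag{12}$$

uniformly under (11), where $B$ is the block of the long step.

*4) Induction over the stages.* Since $N_k+1\equiv1\pmod b$, any $b$ consecutive long steps visit every block once. Suppose that stage $k$ starts with (11) and $|\zeta|_1\le Y$. During the next $b$ stages, each $\zeta_i$ changes by a factor $1+O(h)$, so (11) remains valid. Composing (12) and using $h_{k+j}/h_k\to1$, we find that the value $\zeta'$ at stage $k+b$ satisfies

$$\zeta_i'=\zeta_i\big(1+h(b-(M\zeta)_i)+o(h)\big).$$

Summing over $i$ and applying (6) gives, for large $k$,

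$$|\zeta'|_1\le|\zeta|_1+h\kappa|\zeta|_1\,(Y-|\zeta|_1)\le Y.$$

Fix $k_0$ large enough for all the preceding estimates. The finitely many earlier steps are continuous and fix $x^\star$. All trajectories from a small neighborhood of $x^\star$ therefore stay near $x^\star$ until stage $k_0$, and start that stage with (11) and $|\zeta|_1\le Y$. By induction, $|y|=O(1/\tau_k)$ throughout every later stage $k$. In particular, the trajectories stay in $\mathcal D$.

Finally, the total variation of $\gamma$ from stage $k$ onwards is at most

$$C\sum_{j\ge k}\frac{N_j}{\tau_j}\le C\tau_k^{-1/2}\sum_{j\ge1}N_j\tau_j^{-1/2}=O(\tau_k^{-1/2}).$$

Thus $\gamma$ is uniformly bounded and converges, and $x^{(t)}$ converges at the stated rate. ∎

### B. Proof of Lemma 4

By (2), $g_i(cx)=g_i(x)+\ln c$ for $c>0$. In a supervised problem with one column, the ratios of the variables therefore evolve autonomously. When the data entries equal 1, we also have, for every $\beta$,

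$$g_i(x)=\frac{[W^TW(x-x^\star)]_i}{\sum_fw_{fi}}+O(\|x-x^\star\|^2).\tag{13}$$

In $(\mathrm T_\mu)$, the variable $u=\ln(x_1/x_2)$ thus follows $u^+=u(1-\eta\chi(u))$. The function $\chi$ is analytic, it is even by symmetry, and $\chi(0)=\mu$. Hence $\chi-\mu$ is identically zero or vanishes to order at least two. We can choose $\delta>0$ such that, for $|u|\le\delta$,

$$\mu/2\le\chi(u)\le2\mu,\qquad|\chi(u/2)-\mu|\le\tfrac12|\chi(u)-\mu|.$$

By stability, there is $a_0>0$ such that the successive images $[-a_t,a_t]$ of $[-a_0,a_0]$ all lie in $[-\delta,\delta]$. Put $r=|\eta_t|\mu$. We claim that

$$a_t\ge a_{t-1}\times\begin{cases}e^{-4r}&\text{if }r\le1/4,\\ |1-r|/8&\text{if }r>1/4.\end{cases}\tag{14}$$

If $\eta_t\le0$ or $r\le1/4$, this follows by considering the image of $a_{t-1}$. Otherwise, let $\rho=\eta_t(\chi(a_{t-1})-\mu)$. If $|1-r-\rho|\ge|1-r|/2$, the image of $a_{t-1}$ again suffices. If not, then $|\rho|\le\frac32|1-r|$, and the image of $a_{t-1}/2$ has modulus at least $a_{t-1}|1-r|/8$. This proves (14).

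Write $\ln^+=\max(\ln,0)$. Let $\Psi(r)=4r$ for $r\le1/4$, and $\Psi(r)=3+\ln^+(1/|1-r|)$ for $r>1/4$. The logarithm of the factor in (14) is at least $\ln^+r-\Psi(r)$. Since $a_t\le\delta$,

$$\sup_t\sum_{k\le t}\big(\ln^+(|\eta_k|\mu)-\Psi(|\eta_k|\mu)\big)<\infty\qquad\text{for every }\mu\in\,]0,1[.\tag{15}$$

We remove the logarithmic singularity by averaging over $\mu$, a standard device in potential theory. The mean of $\Psi$ over $[r,2r]$ is $6r$ if $r\le1/8$, and at most $19$ otherwise. It is therefore $O(\min(r,1))$.

Fix $\nu\in\,]0,1/4]$. The supremum in (15) is a measurable function of $\mu$, so it is bounded above on a subset of $[\nu,2\nu]$ of measure at least $\nu/2$. Averaging over this subset, and using $\Psi\ge0$, gives

$$\sum_{k\le t}\ln^+(|\eta_k|\nu)\le C\sum_{k\le t}\min(|\eta_k|\nu,1)+C_\nu\qquad\text{for all }t,\tag{16}$$

where $C$ is an absolute constant.

Taking $\nu=1/4$ shows that $\sum_{k\le t}\ln^+|\eta_k|\le C't$ for some $C'$. Now take $\nu=R^{-1/2}$ with $R\ge16$. If $|\eta|>R$, then $\ln^+(|\eta|\nu)\ge\frac12\ln|\eta|$. For every $\eta$,

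$$\min(|\eta|\nu,1)\le R^{-1/4}+\frac{4\ln^+|\eta|}{\ln R}.$$

By (16), the upper limit in the lemma is at most $2C(R^{-1/4}+4C'/\ln R)$. This tends to zero as $R\to\infty$. ∎

### C. Proof of Lemma 5

The idea is that an abrupt increase of the exponents stretches a curve of trajectories over many scales. Another abrupt increase stretches it further. Stability limits this process, so the exponents must eventually cross those scales gradually.

*1) The reduced system.* In $(\mathrm T_\circ)$, let $z=(x_2/x_1,\,x_3/x_1)$. By (13), a step reads $z_i^+=z_ie^{-\eta G_i(z)}$, where

$$G_1(z)=\frac{2z_1-z_2}{12}+O(|z|^2),\qquad G_2(z)=\frac{2z_2-z_1}{12}+O(|z|^2).$$

Choose $\delta\in\,]0,1[$ such that, on $[0,\delta]^2$, we have $|G_i(z)|\le|z|_\infty$ and, for $\{i,j\}=\{1,2\}$,

$$z_j\le z_i/8\quad\Longrightarrow\quad G_i(z)\ge z_i/20\ \text{ and }\ G_j(z)\le-z_i/20.\tag{17}$$

By stability, there is $\delta_0\in\,]0,\delta]$ such that all trajectories from $[0,\delta_0]^2$ stay in $[0,\delta]^2$. Let $\mathcal R_s$ be the set of their positions at time $s$. Induction on the steps, using $|G_i(z)|\le|z|_\infty$, gives:

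**(F)** If $z\in\mathcal R_s$ and $|z|_\infty(S_n-S_s)\le1/e$, then between times $s$ and $n$ each coordinate is multiplied by a factor in $[1/e,e]$.

*2) Episodes and arcs.* We divide time into consecutive *episodes*, the first starting at time 0. Let $D_0=10^8$. For an episode starting at time $s$, put

$$\Lambda=\ln S_s+3D_0+2+\ln(1/\delta_0),$$

and call $\Lambda+\ln z_i$ the *height* of coordinate $i$.

A *$D$-arc at time $n$* is a continuous path in $\mathcal R_n$ on which the height of one coordinate, called the leading one, has range $[D,3D]$, while the other height stays in $[-404D,0]$. Since $\delta<1$, the existence of a $D$-arc implies

$$3D\le\Lambda.\tag{18}$$

We shall use the following elementary fact. If a continuous function on a path takes all values of a compact interval, then its range on some subpath is exactly that interval.

There is a $D_0$-arc at time $s$. To see this, take the initial points with heights $(\alpha,-1)$, for $D_0-1\le\alpha\le3D_0+1$. They satisfy $|z|_\infty\le\delta_0/(eS_s)$. By (F), their heights have moved by at most 1 at time $s$, and a subpath is the required arc.

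An episode consists of *rounds*. A round starts at a time $s'$ with a $D$-arc, where $D\ge D_0$. For $n\ge s'$, put

$$\ell_n=\ln\max\big(S_n-S_{s'},\,e^{\Lambda-2D}\big),\qquad q_n=|\eta_{n+1}|\,e^{-\ell_n}.$$

We examine $n=s',s'+1,\dots$ in turn.

- If $q_n>D^2$, step $n+1$ is a *jump*. A new round of the same episode starts at time $n+1$, with the arc constructed below.
- Otherwise, if $\ell_{n+1}>\Lambda-3D/2$, the round and the episode end at time $n+1$.
- Otherwise, the round continues.

In particular, $\ell_n\le\Lambda-3D/2$ for every examined $n$.

*3) A jump produces a longer arc.* Let step $n+1$ be a jump. Put $q=q_n$ and $\alpha=\Lambda-\ell_n\in[3D/2,2D]$. Take a subpath of the arc at time $s'$ whose leading height has range $[\alpha-9,\alpha-1]$. Property (F) applies to it up to time $n$. Its image at time $n$ therefore contains a subpath whose leading height has range $[\alpha-8,\alpha-2]$, and whose other height lies in $[-404D-1,1]$.

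On this subpath, the hypothesis of (17) holds with $i$ the leading coordinate. The quantity $r=|\eta_{n+1}|z_i$ has range $[e^{-8}q,e^{-2}q]$. Since

$$r\ge e^{-8}D^2\ge40(404D+1),$$

both heights have modulus at most $r/40$.

Step $n+1$ raises one height and lowers the other, each by an amount in $[r/20,r]$. Which height is raised depends only on the sign of $\eta_{n+1}$. After the step, the raised height lies in $[r/40,2r]$ and the lowered height lies in $[-2r,0]$.

Set $D'=2e^{-8}q$, so that $D'\ge2D$. The raised height is at most $D'$ where $r$ is smallest, and at least $e^6D'/80>3D'$ where $r$ is largest. The lowered height lies in $[-e^6D',0]\subset[-404D',0]$. Hence a subpath is a $D'$-arc at time $n+1$, and the next round starts with it.

*4) Growth during an episode.* In a round ending with a jump, the moduli of the exponents sum to at most $(1+q)e^{\Lambda-3D/2}\le D'e^\Lambda$. In a round with no jump so far, they sum to at most $(1+D^2)e^{\Lambda-3D/2}\le e^\Lambda$.

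The parameter $D$ at least doubles at each jump. At any time $n$ of the episode, with current parameter $D$, we thus have $S_n\le S_s+(2D+1)e^\Lambda\le4De^\Lambda$. Since $\Lambda-\ln S_s$ is a constant,

$$\ln S_n-\ln S_s\le C_2\ln D,\tag{19}$$

where $C_2$ depends only on $\delta_0$.

*5) Large exponents in a completed episode.* Suppose that the episode ends by time $t$, with final parameter $D$. In its last round, $\ell_n$ starts at $\Lambda-2D$, which is at least $\Lambda/3$ by (18). It increases by more than $D/2$, with increments

$$\ell_{n+1}-\ell_n\le\ln(1+q_n)\le\ln(1+D^2).$$

Steps with $|\eta_{n+1}|<e^{\Lambda/3}/t$ have $q_n<1/t$, so together they contribute at most 1. The number of steps of the episode with $|\eta_{n+1}|\ge e^{\Lambda/3}/t$ is therefore at least

$$\frac{D/2-1}{\ln(1+D^2)}\ge\ln D.\tag{20}$$

*6) Conclusion.* Let $L=\ln S_t$ be large. Every episode starting by time $t$ has $\Lambda\le L+O(1)$, hence $D\le L$ by (18). By (19), it increases $\ln S$ by at most $C_2\ln L\le L/8$.

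Discard the episodes that start with $\ln S_s<L/2$, and the episode still in progress at time $t$. The remaining episodes up to time $t$ increase $\ln S$ by at least

$$L-(L/2+L/8)-L/8=L/4.$$

Each of them has $\Lambda\ge L/2$. By (19) and (20), together they contain at least $L/(4C_2)$ steps $k\le t$ with $|\eta_k|\ge e^{L/6}/t$. ∎
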